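# THE EXACT EXPONENT OF POLYTOPAL APPROXIMATION IN REGULAR VECTOR QUASICONCAVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Tran Quoc Chien obtained the dual of a vector quasiconcave program with convex constraints as a limit of duals of programs with finitely many affine constraints. This paper determines how many constraints are needed. Consider $p$ Lipschitz quasiconcave criteria, ordered componentwise, and a compact convex feasible set in $R^n$. Call the program regular if, near the feasible set, all criteria can be increased simultaneously at a rate that is a fixed fraction $\gamma\in(0,1)$ of the Lipschitz constant. In the worst case over regular programs, $\varepsilon^{-\alpha+o(1)}$ affine constraints are necessary and sufficient to reproduce the weak supremum within $\varepsilon$. The exponent $\alpha$ is $(n-1)/2$ for $n\le p$ and $p-1$ for $n\ge 3p-2$; in these two ranges regularity is not needed. In between, $\alpha$ is given by a linear recurrence, and for two criteria in three variables it is $5/6$. Section 1 contains the definitions and auxiliary facts. The upper estimate is proved in Section 2 and the lower estimate in Section 3. Section 4 combines them and gives examples.

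## 1. POLYTOPAL APPROXIMATION AND RELATED CONCEPTS

Throughout, $n,p\ge2$ and $k=p-1$. The Euclidean norm is $|\cdot|$, its closed unit ball is $B$, $\mathbf 1=(1,\dots,1)\in R^p$ and $s_+=\max\{s,0\}$. Vectors are compared componentwise. We write $D_r=D+rB$.

A *program* is a pair $(D,F)$, where $D\subset B\subset R^n$ is nonempty, compact and convex, and $F=(f_1,\dots,f_p):D_1\to R^p$ has quasiconcave components with Lipschitz constant 1. As in [1], put
$$\mu_F(A)=F(A)-R^p_+ .$$
For compact $A$ this set is closed, and its boundary is the weak supremum $\operatorname{Sup}^w\mu_F(A)$. The upper sets
$$A_y=\{x\in D_1\mid F(x)\ge y\}$$
are compact and convex.

**Definition.** Let $0<\gamma<1$. A program is *$\gamma$-regular* if for every $x\in D_{1/2}$ and $0<t\le1/2$ there is an $x'$ such that
$$|x'-x|\le t,\qquad F(x')\ge F(x)+\gamma t\mathbf 1. \tag{1.1}$$

This holds, for example, if all criteria grow at rate at least $\gamma$ along one unit vector. No differentiability is assumed.

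**Definition.** $N(D,F;\varepsilon)$ is the least number of closed half-spaces whose intersection $P$ satisfies $D\subset P\subset D_1$ and
$$\mu_F(P)\subset\mu_F(D)+\varepsilon\mathbf 1. \tag{1.2}$$

Each line parallel to $\mathbf 1$ meets a weak supremum exactly once. Hence (1.2) says precisely that the weak suprema over $P$ and $D$ are at Hausdorff distance at most $\varepsilon$ in the maximum norm. The dual in [1, Section 5] is assembled from such polytopes, with one multiplier for each half-space. Convergence is treated there without a rate. The number $N$ is also a lower bound for the number of cuts in any outer approximation method that reaches (1.2).

We now define the exponent. For $p\le n<3p-2$ put
$$d=\frac{3p-2-n}{2},\qquad d_-=\lfloor d\rfloor,\qquad d_+=\lceil d\rceil,$$
$$\xi_j=1\quad(j\le0),\qquad 4\xi_j=\xi_{j-d_-}+\xi_{j-d_+}\quad(j\ge1). \tag{1.3}$$
For $d=1/2$ this means $\xi_j=3^{-j}$. By induction the sequence is positive and nonincreasing. Put
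$$\alpha=\alpha(n,p)=\begin{cases}(n-1)/2,&n\le p,\\ (n-p)/2+\xi_1+\dots+\xi_{p-1},&p\le n<3p-2,\\ p-1,&n\ge3p-2.\end{cases} \tag{1.4}$$
The first two lines agree for $n=p$. Our aim is Theorem 4.1, which states that $\alpha$ is the worst-case exponent of $N$ over $\gamma$-regular programs.

The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and $C$ involve constants depending only on $n,p,\gamma$. Two estimates follow from earlier work. One is the theorem of Dudley [2] and Bronshtein and Ivanov [3]. The other is the grid argument used for approximate Pareto sets by Papadimitriou and Yannakakis [4].

**Lemma 1.1.** For every program and $0<\varepsilon\le1$,
$$N(D,F;\varepsilon)\lesssim\min\{\varepsilon^{-(n-1)/2},\ \varepsilon^{-(p-1)}\}.$$

*Proof.* By [2], some intersection of $O(\varepsilon^{-(n-1)/2})$ half-spaces lies between $D$ and $D_\varepsilon$. It satisfies (1.2). In particular, $O(1)$ half-spaces always suffice to ensure $P\subset D_1$.

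For the second estimate, round the values of $F$ down to the lattice $\varepsilon Z^p$ and keep the resulting points that are outside $\mu_F(D)$. They lie on $O(\varepsilon^{-k})$ lines parallel to the last axis. For the lowest such point $y$ on each line, choose a half-space containing $D$ and missing $A_y$. If $x\in D_1$ lies in all these half-spaces, the rounded value of $F(x)$ is in $\mu_F(D)$. This gives (1.2). $\square$

For concave criteria $\mu_F(D)$ is convex. It can therefore be approximated in the objective space with exponent $(p-1)/2$; see [5] for an algorithm. For quasiconcave criteria we know of no earlier improvement of Lemma 1.1. When $p<n<3p-2$, the number $\alpha$ is smaller than both exponents in that lemma.

The recurrence enters the upper estimate through the next lemma.

**Lemma 1.2.** Let $p\le n<3p-2$ and $z_1,\dots,z_k\in[0,1]$. There is a $t\in[0,1]$ such that
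$$k(1-t)+\frac{n-p}{2}\,t+\sum_{i=1}^k\min\{z_i,(t-z_i)_+\}\le\alpha.$$

*Proof.* Define $E^*_j$ for all integers $j$ by $E_0^*=d$ and $E^*_{j-1}-E^*_j=\xi_j$. Then $\alpha=k-E_k^*$, and $E_j^*=d-j/2$ for $0\le j\le d_-$. Moreover,
$$4E_j^*=E^*_{j-d_-}+E^*_{j-d_+}\qquad(j\ge0), \tag{1.5}$$
because this holds for $j=0$ and its successive differences are (1.3).

Arrange that $z_1\ge\dots\ge z_k$. Let $\Lambda$ be the least number such that
$$dt\le\Lambda+\sum_i\min\{z_i,(t-z_i)_+\}\qquad\forall t\in[0,1]. \tag{1.6}$$
Since $d=k-(n-p)/2$, we must prove $\Lambda\ge E_k^*$. Put $E_j=\Lambda+z_{j+1}+\dots+z_k$ for $0\le j\le k$.

Take $t=1$ in (1.6). Bound the first $j$ summands by $1-z_i$ and the others by $z_i$. We get $d\le j+2E_j-E_0$. Thus $E_0\ge d$, and then $E_j\ge d-j/2$.

For $d_-<j\le k$ put $a=j-d_-$ and take $t=z_a$. The summands with $i\le a$ vanish. Bound those with $a<i\le j$ by $t-z_i$ and the others by $z_i$. We get $(d-d_-)z_a\le2E_j-E_a$. As $z_a=E_{a-1}-E_a$, this reads
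$$4E_j\ge E_{j-d_-}+E_{j-d_+}.$$
For $d_-=0$ it means $3E_j\ge E_{j-1}$. Comparison with (1.5) gives $E_j\ge E_j^*$ by induction. Finally $E_k=\Lambda$. $\square$

We shall need the existence and standard properties of self-concordant barriers.

**Theorem 1.1.** (See [6, Theorem 2.5.1] and [7, Sections 4.1–4.2].) There is a $\vartheta=\vartheta(n)\ge1$ with the following property. The interior of every convex body $\Omega\subset R^n$ carries a $C^3$ function $b$, with positive definite Hessian and tending to $+\infty$ at the boundary, such that (i)–(iii) hold for all $x\in\operatorname{int}\Omega$. Here
$$\|h\|_x^2=\langle b''(x)h,h\rangle,\qquad W_x=\{h\mid\|h\|_x<1\},\qquad r=\|z-x\|_x .$$

(i) If $r<1$, then $z\in\operatorname{int}\Omega$ and $(1-r)\|h\|_x\le\|h\|_z\le\|h\|_x/(1-r)$.

(ii) $|\langle b'(x),h\rangle|\le\sqrt\vartheta\,\|h\|_x$ for all $h$, and $\langle b'(x),z-x\rangle\le\vartheta$ for $z\in\Omega$.

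(iii) $\langle b'(z)-b'(x),z-x\rangle\ge r^2/(1+r)$ for $z\in\operatorname{int}\Omega$.

For $z\in\Omega$, apply (iii) to $x$ and the midpoint $(x+z)/2$, and apply (ii) at the midpoint. Since $s^2/(1+s)\ge s-1$, we obtain
$$\|z-x\|_x\le2\vartheta+2-\langle b'(x),z-x\rangle. \tag{1.7}$$

## 2. THE UPPER ESTIMATE FOR REGULAR PROGRAMS

In this section $(D,F)$ is $\gamma$-regular, $p\le n<3p-2$ and $0<\varepsilon\le1/4$. We cover the relevant part of the boundary of $D$ by ellipsoids $x+W_x$ and spend $O(1)$ constraints on each. We then count the ellipsoids of each shape separately. Arya, Arya, da Fonseca and Mount [8] count caps of a convex body according to their volume. Here the individual semiaxes matter, and their effect has to be combined with the quasiconcavity of $F$.

Put $c_0=1/(2\vartheta+3)$, and let $b$ be the barrier of $\Omega=D_{(1+c_0)\varepsilon}\subset D_{1/2}$. Let $y\in\operatorname{Sup}^w\mu_F(D_\varepsilon)$. Then $A_y$ meets $D_\varepsilon$, but by (1.1) it does not meet $\operatorname{int}D_\varepsilon$. The minimizer of $b$ on $A_y\cap\operatorname{int}\Omega$ will be called the *centre* belonging to $y$.

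**Lemma 2.1.** The centre $x$ belonging to $y$ has the following properties.

(a) $\varepsilon\le\operatorname{dist}(x,D)<2\varepsilon$, and $\langle b'(x),z-x\rangle\ge0$ for $z\in A_y$.

(b) $\|h\|_x\lesssim|h|/\varepsilon$ for all $h$, and the shortest semiaxis of $W_x$ is at most $\varepsilon$.

(c) The vector $\nu=\varepsilon b'(x)$ has $|\nu|\ge1/2$. There are vectors $v_1,\dots,v_p$ and $e\in B$ with
$$\nu=\sum_iv_i,\qquad\sum_i|v_i|\lesssim1,\qquad\langle v_i,e\rangle\ge\gamma|v_i|.$$

(d) If $x'\in D_{1/2}$ and $s=f_i(x')-f_i(x)$, then
$$\langle v_i,x'-x\rangle\ge|v_i|\min\{s/6,\ 6s/\gamma\}.$$

*Proof.* Part (a) follows from the definition of $x$.

Take $x^0\in A_y\cap D_\varepsilon$. The ball $x^0+c_0\varepsilon B$ lies in $\Omega$, so (a) and (ii) give $c_0\varepsilon|b'(x)|\le\vartheta$. By (1.7), $\|x^0\pm h-x\|_x\le3\vartheta+2$ for $|h|\le c_0\varepsilon$. This proves the first part of (b).

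Let $\pi$ be the point of $D$ nearest to $x$. Since $x+c_0(x-\pi)\notin\operatorname{int}\Omega$, we have $\|x-\pi\|_x\ge2\vartheta+3$. This proves the second part of (b). By (1.7) it also gives $\langle b'(x),x-\pi\rangle\ge1$, so $|\nu|\ge1/2$.

By (1.1) the convex sets $\{z\in D_1\mid f_i(z)\ge y_i\}$ have a common interior point. The normal cone of their intersection is therefore the sum of their normal cones [9, Corollary 23.8.1]. Hence $\nu=\sum v_i$, where
$$z\in D_1,\quad f_i(z)\ge f_i(x)\quad\Rightarrow\quad\langle v_i,z-x\rangle\ge0. \tag{2.1}$$
Choose $e\in B$ with $F(x+e/4)\ge F(x)+\gamma\mathbf 1/4$. Applying (2.1) on the ball of radius $\gamma/4$ about $x+e/4$ gives $\langle v_i,e\rangle\ge\gamma|v_i|$. Thus $\sum|v_i|\le|\nu|/\gamma\lesssim1$.

In (d) we have $|s|\le|x'-x|\le3$. For $s\ge0$, apply (2.1) on the ball of radius $s/6$ about $x'$. For $-\gamma/2\le s<0$, apply (1.1) at $x'$ with $t=|s|/\gamma$, and then (2.1). For $s<-\gamma/2$, use $|x'-x|\le3$. $\square$

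Let $X$ be a maximal set of centres for which the ellipsoids $x+\frac15W_x$ are pairwise disjoint. It is finite by (b).

**Lemma 2.2.** $N(D,F;\varepsilon)\lesssim\#X$.

*Proof.* Let $C_1$ be a large constant. For $x\in X$, work in the Euclidean norm $\|\cdot\|_x$ and take a $1/16$-net of the ball of radius $2C_1+1$ about $x$. For each net point outside $D$, take the supporting half-space of $D$ determined by its nearest point in $D$. These $O(1)$ half-spaces exclude all points of the ball at distance greater than $1/4$ from $D$. Let $P$ be the intersection of all these half-spaces and of $O(1)$ further ones ensuring $D\subset P\subset D_1$.

By maximality and (i), every centre $x$ has an $\bar x\in X$ such that $\|x-\bar x\|_{\bar x}\le1$ and the two norms differ by a factor at most 2. Thus for every centre $x$,
$$z\in P,\quad\|z-x\|_x\le C_1\quad\Rightarrow\quad\exists z'\in D:\ \|z-z'\|_x\le1/2. \tag{2.2}$$

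Let $x$ belong to $y$. We claim that $P\cap A_y=\emptyset$. Suppose that $z\in P\cap A_y$.

If $\|z-x\|_x\le C_1$, write $z=z'+h$ as in (2.2). Then $x+h\in\Omega$. The point
$$\tfrac12(z+x)=\tfrac12\bigl(z'+(x+h)\bigr)$$
lies in $A_y$ and has distance less than $\varepsilon$ from $D$. This is impossible.

Suppose that $\|z-x\|_x>C_1$. Let $\pi\in D$ be nearest to $x$. By Lemma 2.1, $\|\pi-x\|_x\le C_2$, with $C_2$ independent of $C_1$. Choose $\lambda\in(0,1)$ so that $h=\lambda(z-x)$ has $\|h\|_x=C_1-C_2$. Apply (2.2) to
$$(1-\lambda)\pi+\lambda z=x+h+(1-\lambda)(\pi-x)\in P.$$
We obtain $z'\in D$ with $\|z'-x-h\|_x\le C_2+1$. Since $\langle b'(x),h\rangle\ge0$, (1.7) and (ii) give
$$C_1-C_2\le2\vartheta+2+(\sqrt\vartheta+1)(C_2+1).$$
This is false for large $C_1$, and the claim follows.

If some $z\in P$ had $F(z)\notin\mu_F(D_\varepsilon)$, then $y=F(z)-t\mathbf 1$ would be in $\operatorname{Sup}^w\mu_F(D_\varepsilon)$ for some $t>0$, and $z$ would lie in $A_y$. Therefore $\mu_F(P)\subset\mu_F(D_\varepsilon)\subset\mu_F(D)+\varepsilon\mathbf 1$. $\square$

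The vectors $v_i$ may be nearly dependent. The next lemma will show that the criteria then take correspondingly few values. It plays the part that the quantitative Sard theorem [10] plays for smooth maps. Put
$$\varphi(s)=\min\{s/6,\ 12s/\gamma\},$$
and apply $\varphi$ to vectors componentwise.

**Lemma 2.3.** Let $0\le j\le k$. The $j$-dimensional subspaces of $\mathbf 1^\perp\subset R^p$ can be divided into $O(1)$ families, each provided with a set $J$ of at most $j$ indices, so that the following holds. If $L,L'$ belong to one family, $\zeta\in L$, $\zeta'\in L'$, $\theta\ge0$ and
$$\varphi(\Delta)\le\zeta+\theta\mathbf 1,\qquad\varphi(-\Delta)\le\zeta'+\theta\mathbf 1, \tag{2.3}$$
then $|\Delta|\lesssim|\Delta_J|+\theta$.

*Proof.* First we find, for each $L$, a set $J$ of at most $\dim L$ indices such that (2.3) with $L'=L$, $\theta=0$ and $\Delta_J=0$ implies $\Delta=0$. For $L=\{0\}$ take $J=\emptyset$.

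Let $L\ne\{0\}$. The nonzero coordinate functionals on $L$ have sum zero. Choose a minimal nonempty set $I$ of them having a vanishing combination with positive coefficients. By minimality its rank is $\#I-1\ge1$. Fix $i\in I$, and suppose that $\Delta$ vanishes on $I\setminus\{i\}$. Then $\zeta,\zeta'\ge0$ on $I\setminus\{i\}$, so $\zeta_i,\zeta_i'\le0$. By (2.3), $\Delta_i=0$. Hence $\zeta,\zeta'$ are nonnegative on all of $I$, and so they vanish on $I$.

They therefore lie in $\{w\in L\mid w_I=0\}$, which has dimension $\dim L-\#I+1$. By induction that subspace has a suitable index set. Its union with $I\setminus\{i\}$ is the required $J$.

With this $J$, the asserted inequality holds, with some constant, for all pairs of subspaces in a neighbourhood of $L$. Otherwise, by homogeneity, there would be solutions of (2.3) with both subspaces tending to $L$, $|\Delta|=1$ and $|\Delta_J|+\theta\to0$. The vectors $\zeta,\zeta'$ stay bounded, because their coordinates are bounded below and have sum zero. A limit point contradicts the choice of $J$. Compactness of the Grassmannian completes the proof. $\square$

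**Lemma 2.4.** Let $\varepsilon\le\delta\le1$. The set of centres can be divided into $O(\delta^{-k}\log^{2p}(1/\varepsilon))$ parts $Z$, each with the following properties.

(a) $\|x'-x\|_x\lesssim\delta/\varepsilon$ for all $x,x'\in Z$.

(b) The orthogonal projection of $Z$ on some $p$-dimensional subspace has diameter $O(\delta)$.

*Proof.* Fix the vectors of Lemma 2.1 at each centre $x$, and let $V$ be the matrix with rows $v_i$. It maps $\nu^\perp$ into $\mathbf 1^\perp$. Let $\sigma_1\ge\dots\ge\sigma_k$ be the singular values of this restriction. Let $L_j(x)\subset\mathbf 1^\perp$ be spanned by its first $j$ left singular vectors.

Round $\max\{|v_i|,\delta\}$ and $\max\{\sigma_j,\delta\}$ down to powers of two, denoted by $w_i$ and $\theta_j$. Put $\theta_{k+1}=\delta/2$. Classify the centres according to these numbers and to the families of Lemma 2.3 containing $L_0(x),\dots,L_k(x)$. There are $O(\log^{2p}(1/\varepsilon))$ classes. It suffices to divide one class into $O(\delta^{-k})$ parts.

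On this class put $\ell(x)=(w_if_i(x))_{i\le p}$. For two members $x,x'$ write $\Delta=\ell(x')-\ell(x)$. With $V,\nu,e$ taken at $x$, we have
$$\varphi(\Delta)\le V(x'-x)+C\delta\mathbf 1,\qquad\langle\nu,x'-x\rangle\le\vartheta\delta. \tag{2.4}$$
The first inequality follows from Lemma 2.1(d) in the coordinates where $|v_i|\ge\delta$. In the other coordinates all its terms are $O(\delta)$. The second inequality follows from Theorem 1.1(ii).

We have $\langle\nu,e\rangle\ge\gamma/2$ and $Ve\ge0$. Hence the vector
$$h=x'-x-\frac{\langle\nu,x'-x\rangle}{\langle\nu,e\rangle}\,e\in\nu^\perp$$
satisfies $|h|\lesssim1$ and $\varphi(\Delta)\le Vh+C\delta\mathbf 1$. The distance from $Vh$ to $L_j(x)$ is $O(\theta_{j+1})$. The same argument applies with $x$ and $x'$ exchanged. Lemma 2.3 now gives sets $J_j$, fixed on the class, such that
$$\#J_j\le j,\qquad|\Delta|\lesssim|\Delta_{J_j}|+\theta_{j+1}\qquad(0\le j\le k). \tag{2.5}$$

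For $j=0$ this says that $\ell$ varies by $O(\theta_1)$ on the class. Suppose that $\ell$ varies by $O(\theta_j)$ on some part. Subdivide that part by a grid of mesh $\theta_{j+1}$ in the coordinates $J_j$. This produces $O((\theta_j/\theta_{j+1})^j)$ parts, on each of which $\ell$ varies by $O(\theta_{j+1})$. After $k$ steps we have
$$O(\theta_1\cdots\theta_k\,\delta^{-k}) \tag{2.6}$$
parts, on each of which $\ell$ varies by $O(\delta)$.

Let $x,x'$ lie in one such part. By (2.4), the coordinates of $V(x'-x)$ are at least $-C\delta$ and their sum is at most $\vartheta\delta$. Thus $|V(x'-x)|\lesssim\delta$ and $|\langle\nu,x'-x\rangle|\lesssim\delta$. Now (1.7) gives (a).

Fix $x$ in the part. The coordinate of $x'-x$ along $\nu/|\nu|$ is $O(\delta)$. Its coordinate along the $j$-th right singular vector in $\nu^\perp$ is $O(\min\{1,\delta/\sigma_j\})=O(\delta/\theta_j)$. Subdividing into $O((\theta_1\cdots\theta_k)^{-1})$ further parts makes each of these $p$ orthonormal coordinates vary by $O(\delta)$. Together with (2.6), this proves the lemma. $\square$

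Let $r_1(x)\le\dots\le r_n(x)$ be the semiaxes of $W_x$. They satisfy $r_1\asymp\varepsilon$ and $r_n\lesssim1$. Dyadic rounding therefore divides $X$ into $O(\log^k(1/\varepsilon))$ classes $X_z$, on which
$$r_j(x)\asymp\varepsilon^{1-z_j}\quad(j\le p),\qquad0=z_1\le z_2\le\dots\le z_p\le1 .$$

**Lemma 2.5.** Let $\delta=\varepsilon^{1-t}$, $0\le t\le1$, and let $Z$ be a part from Lemma 2.4. Then $\#(Z\cap X_z)\lesssim\varepsilon^{-\kappa}$, where
$$\kappa=\frac{n-p}{2}\,t+\sum_{j=2}^p\min\{z_j,(t-z_j)_+\}.$$

*Proof.* Put $\tau=\delta/\varepsilon$. John's theorem gives an ellipsoid $T$, centred at the origin, with
$$n^{-1/2}T\subset\overline{\operatorname{conv}}\bigl((Z-Z)\cup\delta B\bigr)\subset T.$$
By Lemmas 2.1(b) and 2.4(a), $\|h\|_x\lesssim\tau$ for $h\in T$ and $x\in Z$.

Use for the moment coordinates in which $T$ is the unit ball. Let $\rho_1(x)\le\dots\le\rho_n(x)$ be the semiaxes of $W_x$ in these coordinates. The sets
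$$U_x=x+\bigl(\tfrac15W_x\cap T\bigr),\qquad x\in Z\cap X,$$
are disjoint and have volumes $\asymp\prod_j\min\{\rho_j(x),1\}$.

The map $u\mapsto u+b'(u)/\tau$ is injective, since $b$ is convex. By Theorem 1.1(i), its Jacobian on $U_x$ is $\asymp\prod_j(1+1/(\tau\rho_j(x)^2))$. By (i) and (ii), $|b'|\lesssim\tau$ on $U_x$. Hence the images of all the $U_x$ lie in one ball of radius $O(1)$. Comparing volumes gives
$$\sum_{x\in Z\cap X}\ \prod_{j=1}^n\omega(\rho_j(x))\lesssim1,\qquad\omega(\rho)=\min\{\rho,1\}\Bigl(1+\frac1{\tau\rho^2}\Bigr). \tag{2.7}$$
Note that $\omega(\rho)$ is at least each of $\tau^{-1/2}$, $\min\{\rho,1\}$ and $\min\{1,1/(\tau\rho)\}$.

Return to the original coordinates. The norm with unit ball $T$ satisfies $\|h\|_T\le|h|/\delta$ everywhere. On the subspace of Lemma 2.4(b) it satisfies $\|h\|_T\gtrsim|h|/\delta$. That subspace meets the span of the $n-j+1$ longest axes of $W_x$ in dimension at least $p-j+1$. The minimax principle for eigenvalues therefore gives
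$$\rho_j\le r_j/\delta\lesssim\rho_{n-p+j}\qquad(1\le j\le p).$$

Let $x\in Z\cap X_z$, so that $r_j/\delta\asymp\varepsilon^{t-z_j}$. If $z_j\le t/2$, then $\omega(\rho_j)\gtrsim\varepsilon^{z_j}$. If $z_j>t/2$, then $\omega(\rho_{n-p+j})\gtrsim\varepsilon^{(t-z_j)_+}$. The $p$ indices used here are distinct, since the first case occurs for an initial segment of the $j$'s. Each of the other $n-p$ factors is at least $\varepsilon^{t/2}$. Thus the product in (2.7) is $\gtrsim\varepsilon^\kappa$. $\square$

**Theorem 2.1.** (Upper estimate.) For all $n,p\ge2$, every $\gamma$-regular program and $0<\varepsilon\le1/4$,
$$N(D,F;\varepsilon)\lesssim\varepsilon^{-\alpha}\log^{3p}(1/\varepsilon).$$

*Proof.* Outside the range $p\le n<3p-2$, use Lemma 1.1. Within it, fix a class $X_z$ and choose $t$ by Lemma 1.2, applied to $z_2,\dots,z_p$. Lemmas 2.4 and 2.5 give
$$\#X_z\lesssim\varepsilon^{-k(1-t)-\kappa}\log^{2p}(1/\varepsilon)\le\varepsilon^{-\alpha}\log^{2p}(1/\varepsilon).$$
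Sum over the classes and apply Lemma 2.2. $\square$

## 3. REGULAR PROGRAMS THAT NEED MANY CONSTRAINTS

It is enough to construct examples for $p\le n\le3p-2$. If $n<p$, take an example with $n$ criteria and repeat one of them. If $n>3p-2$, add variables that vanish on $D$ and do not affect $F$. These operations preserve regularity and $\alpha$, and they do not decrease $N$.

Put $m=n-p$ and write $x=(s,\eta)\in R^p\times R^m$. Let $e_i$ denote coordinate vectors. Fix $\beta\in(0,1)$ with $(1-\beta)/(1+\beta)^2\ge\gamma$.

**Definition.** A *test system* has at least two indices $a$. To each it assigns

- points $x^a\in R^n$ and $y^a\in R^p$ of norm at most 1,
- vectors $u_i^a=(e_i,w_i^a)$ with $|w_i^a|\le1$, and numbers $\lambda_i^a\in[1,4]$, for $1\le i\le p$,
- a *gap* $\sigma_a>0$.

For $\bar a\ne a$ we require
$$\langle u_i^a,x^{\bar a}-x^a\rangle\ge y_i^{\bar a}-y_i^a-\tfrac\beta2|y_i^{\bar a}-y_i^a|\qquad(1\le i\le p), \tag{3.1}$$
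$$\sum_{i=1}^p\lambda_i^a\langle u_i^a,x^{\bar a}-x^a\rangle\le-\sigma_a. \tag{3.2}$$

Multiplying all points and gaps by one positive number preserves these inequalities. A bound $O(1)$ on the points is therefore sufficient.

The next lemma combines an interpolation formula of Afriat's type [11] with the hiding set argument of Kaibel and Weltge [12].

**Lemma 3.1.** For every test system there is a $\gamma$-regular program such that
$$N(D,F;\varepsilon)\ge\#\{a\mid\sigma_a\ge C\varepsilon\}\qquad\forall\varepsilon>0.$$

*Proof.* Put $\chi(s)=s+\beta|s|$ and
$$f_i(x)=\inf_a\bigl[y_i^a+\chi(\langle u_i^a,x-x^a\rangle)\bigr].$$
The function $\chi$ is increasing, so the upper sets of $f_i$ are intersections of half-spaces. Since $\chi(s-\beta|s|/2)\ge s$, (3.1) gives $F(x^a)=y^a$.

Let $D$ be the closed convex hull of the midpoints $(x^a+x^{\bar a})/2$, $a\ne\bar a$. By (3.2), every $x\in D$ satisfies $\sum_i\lambda_i^a\langle u_i^a,x-x^a\rangle\le-\sigma_a/2$. Hence for some $i$,
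$$f_i(x)\le y_i^a-(1-\beta)\sigma_a/(8p).$$
A polytope satisfying (1.2) must therefore exclude $x^a$ whenever $\varepsilon<(1-\beta)\sigma_a/(8p)$. A half-space containing $D$ cannot exclude two of these points, because it contains their midpoint.

It remains to normalize. The vector $e=(\mathbf 1,0)$ satisfies $\langle u_i^a,e\rangle=1$, and $|u_i^a|\le2$. Choose an invertible matrix $T$ with first column $e$ and with the other columns so small that $|T^*u_i^a|\le1+\beta$. This choice is independent of the system. With $\rho=\|T^{-1}\|$, replace $D$ and $F$ by
$$(\rho T)^{-1}D\subset B,\qquad x\mapsto\frac{F(\rho Tx)}{\rho(1+\beta)^2}.$$
The new criteria have Lipschitz constant 1 and increase at rate at least $\gamma$ along the first axis. The accuracy changes by a constant factor. $\square$

We build test systems by prescribing values and slopes on sets of Cantor type, a device going back to Whitney [13]. Put $\theta=1/(20k^2)$, take an integer $M\ge2$, and let $R=M/\theta$. Consider finite sums
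$$t=\sum_{l\ge1}t_{[l]},\qquad t_{[l]}\in R^{-l}\{0,\dots,M-1\}.$$
We call $R^lt_{[l]}$ the *digit* of $t$ at place $l$, and put $t_{[>l]}=\sum_{j>l}t_{[j]}$. Note that
$$\sum_{l>h}(M-1)R^{-l}\le\theta R^{-h}. \tag{3.3}$$
For real coefficients $\kappa=(\kappa_l)$, define a value, a slope and a remainder by
$$Q_\kappa(t)=\sum_l\kappa_lt_{[l]}\bigl(\tfrac12t_{[l]}+t_{[>l]}\bigr),\qquad Q'_\kappa(t)=\sum_l\kappa_lt_{[l]},$$
$$\mathcal B_\kappa(t,\bar t)=Q_\kappa(\bar t)-Q_\kappa(t)-Q'_\kappa(t)(\bar t-t).$$

**Lemma 3.2.** Let $t,\bar t$ first differ at place $h$, and put $g=|\bar t_{[h]}-t_{[h]}|$. Then $R^{-h}\le g\le MR^{-h}$ and $|\bar t-t|\ge g/2$. Moreover:

(a) If $|\kappa_l|\le k$ for all $l$, then $|\mathcal B_\kappa-\kappa_hg^2/2|\le3k\theta g^2$.

(b) Let $O$ be a set of places and $r(l)=\#\{j\in O\mid j\le l\}$. Put $\kappa_l=R^{l-r(l)}$ for $l\in O$, and $\kappa_l=0$ otherwise. Then $Q_\kappa$ and $Q_\kappa'$ take values in $[0,\theta]$, and
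$$\mathcal B_\kappa\ge\tfrac14R^{-h-r(h)}\quad\text{if }h\in O,\qquad\mathcal B_\kappa\ge-g\quad\text{if }h\notin O.$$

*Proof.* By (3.3), both tails after place $h$ lie in $[0,\theta g]$. This gives the bound on $|\bar t-t|$.

The coefficient of $\kappa_l$ in $\mathcal B_\kappa$ is zero for $l<h$. For $l=h$ it is
$$g^2/2+(\bar t_{[h]}-t_{[h]})\,\bar t_{[>h]}.$$
For $l>h$ its absolute value is at most $(M-1)R^{-l}(\theta g+|\bar t-t|)$. Therefore
$$|\mathcal B_\kappa-\kappa_hg^2/2|\le\theta|\kappa_h|g^2+2g\sum_{l>h}|\kappa_l|(M-1)R^{-l}.$$
This and (3.3) prove (a).

In (b), the last sum is at most $\theta R^{-r(h)}$. If $h\notin O$, we get $\mathcal B_\kappa\ge-2\theta g$. If $h\in O$, then $\kappa_hg\ge R^{-r(h)}$, and so $\mathcal B_\kappa\ge(\frac12-3\theta)gR^{-r(h)}$. The bounds for $Q_\kappa$ and $Q'_\kappa$ also follow from (3.3). $\square$

**Lemma 3.3.** Let $M\ge2$ and $0<c_*\le1$. There is a $\sigma_0\in(0,1]$ such that, for every large integer $L$, there is a test system with at least $M^{2\alpha L-2k}$ indices, with all gaps equal to $\sigma_0R^{-2L}$, and with $\lambda_i^a\in[1,1+c_*]$.

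*Proof.* The indices will be vectors $(t_1,\dots,t_k)$, each $t_i$ having $2L$ digits. The places $2l-1$ and $2l$ of all the $t_i$ form the $l$-th *block*, which thus has $2k$ digits. Some digits will determine the multipliers, and others will be copied into $\eta$.

*Choice of the digits.* If $n=3p-2$, let $O_1,\dots,O_k$ be empty. Otherwise define, for $1\le l\le L$,
$$2l-1\in O_i\iff\xi_i\le1-l/L<\xi_{i-d_-},$$
$$2l\in O_i\iff\xi_i\le1-l/L<\xi_{i-d_+}.$$
By (1.3), $\#O_i$ differs from $2L\xi_i$ by at most 2. Every element of $O_i$ is at most $2L(1-\xi_i)$. Hence
$$h+\#O_i\le2L+2\qquad\forall h\in O_i. \tag{3.4}$$
Since $(\xi_i)$ is nonincreasing, the place $2l-1$ belongs to at most $d_-$ of the sets $O_i$, and $2l$ belongs to at most $d_+$ of them. In either case, each block has at least $m$ digits left, because $2k-d_--d_+=m$ when $n<3p-2$, and $2k=m$ when $n=3p-2$.

Select $m$ of the remaining digits in block $l$, and copy them to place $l$ of $\eta_1,\dots,\eta_m$, respectively. Let the copied digits, and the digits of $t_i$ at the places in $O_i$, vary freely. Set all other digits equal to zero. The number of free digits is
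$$mL+\sum_i\#O_i\ge2\alpha L-2k.$$

*Definition of the system.* For $i\le k$, let $G_i$ and $G_i'$ be the value and slope from Lemma 3.2(b) with $O=O_i$. For $j\le m$, put $\kappa^{ij}_l=-k$ if the digit at place $l$ of $\eta_j$ is copied from $t_i$, and $\kappa_l^{ij}=1$ otherwise. Thus $\sum_{i\le k}\kappa_l^{ij}=-1$ for $l\le L$.

Choose $c,c'\in(0,1]$ such that
$$2kmM^2c\le\beta/2,\qquad c'\le\min\{c_*,\ c/(8kR^2)\}.$$
For $i\le k$ put
$$y_i=t_i,\qquad s_i=t_i+c\sum_jQ_{\kappa^{ij}}(\eta_j),$$
$$w_i=-c\,\bigl(Q'_{\kappa^{ij}}(\eta_j)\bigr)_{j\le m},\qquad\lambda_i=1+c'G_i'(t_i).$$
Finally put
$$y_p=s_p=-\sum_{i\le k}\bigl(t_i+c'G_i(t_i)\bigr),\qquad w_p=0,\qquad\lambda_p=1.$$
Since $t_i,\eta_j\in[0,\theta]$ and $m\le2k$, the points $x=(s,\eta)$ and $y$ and the vectors $w_i$ have norm at most 1.

Take two different indices, and distinguish the second by a bar. Write $\mathcal B_{ij}=\mathcal B_{\kappa^{ij}}(\eta_j,\bar\eta_j)$. Let $g_j$ be the number $g$ of Lemma 3.2 for $\eta_j,\bar\eta_j$, with $g_j=0$ if they coincide. Then
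$$\langle u_i,\bar x-x\rangle=\bar t_i-t_i+c\sum_j\mathcal B_{ij}\quad(i\le k),\qquad\langle u_p,\bar x-x\rangle=\bar y_p-y_p. \tag{3.5}$$

*Verification of (3.1).* Suppose that $\eta_j,\bar\eta_j$ first differ at place $l$. Lemma 3.2(a) gives $|\mathcal B_{ij}|\le kg_j^2$. It also gives $\mathcal B_{ij}\ge0$ unless this digit is copied from $t_i$. In the latter case $t_i,\bar t_i$ differ at some place at most $2l$, so $|\bar t_i-t_i|\ge R^{-2l}/2$. In both cases
$$\mathcal B_{ij}\ge-2kM^2|\bar t_i-t_i|.$$
Now (3.1) follows from (3.5) and the choice of $c$.

*Verification of (3.2).* Put $\Gamma=\sum_jg_j^2$, and let $\mathcal B_i$ be the remainder of $G_i$ at $(t_i,\bar t_i)$. By (3.5), the left side of (3.2) equals
$$c\sum_j\sum_{i\le k}\lambda_i\mathcal B_{ij}-c'\sum_{i\le k}\mathcal B_i. \tag{3.6}$$
As $1\le\lambda_i\le1+\theta$, Lemma 3.2(a) gives
$$\sum_{i\le k}\lambda_i\mathcal B_{ij}\le(-\tfrac12+4k^2\theta)g_j^2\le-g_j^2/4.$$
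The first term of (3.6) is thus at most $-c\Gamma/4$.

If $t_i=\bar t_i$, then $\mathcal B_i=0$. If they first differ at a place in $O_i$, Lemma 3.2(b) and (3.4) give $\mathcal B_i\ge R^{-2L-2}/4$. If they first differ at a copied digit in block $l$, then $\Gamma\ge R^{-2l}$ and
$$\mathcal B_i\ge-MR^{1-2l}\ge-R^2\Gamma.$$
Let $q$ be the number of $i$ for which the first difference is at a place in $O_i$. By the choice of $c'$, (3.6) is at most
$$-c\Gamma/8-qc'R^{-2L-2}/4.$$
The indices are different, so either $q\ge1$ or $\Gamma\ge R^{-2L}$. This proves (3.2) with $\sigma_0=c'/(4R^2)$. $\square$

**Theorem 3.1.** (Lower estimate.) Let $n,p\ge2$ and $0<\gamma<1$.

(a) If $\alpha'<\alpha$, then for every sufficiently small $\varepsilon$ some $\gamma$-regular program has $N(D,F;\varepsilon)\ge\varepsilon^{-\alpha'}$.

(b) There is one $\gamma$-regular program for which
$$\limsup_{\varepsilon\to0}\frac{\log N(D,F;\varepsilon)}{\log(1/\varepsilon)}\ge\alpha.$$

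*Proof.* (a) The ratio $\log M/\log R$ tends to 1 as $M\to\infty$. Fix $M$ with $\alpha\log M/\log R>\alpha'$. Apply Lemmas 3.3 and 3.1 with the largest $L$ for which $\sigma_0R^{-2L}\ge C\varepsilon$.

(b) We join small copies of these systems. For $j\ge1$ put $\tau_j=4^{-j}$ and
$$q^j=\bigl(\tau_j,\dots,\tau_j,-k(\tau_j+\tau_j^2)\bigr),\qquad\pi^j=(1+2\tau_j,\dots,1+2\tau_j,1).$$
Then $\langle\pi^j,q^l-q^j\rangle=-k(\tau_l-\tau_j)^2$.

Let $c_1>0$ be small and put $\rho_j=c_1\tau_j^2$. Take the $j$-th system from Lemma 3.3, with $M=j+1$, $c_*=c_1\tau_j$ and $L=L_j$. Transform it by
$$s_i\mapsto q_i^j+\rho_js_i/\pi_i^j,\qquad y_i\mapsto q_i^j+\rho_jy_i/\pi_i^j,\qquad\eta\mapsto\rho_j\eta,$$
$$w_i\mapsto w_i/\pi_i^j,\qquad\lambda_i\mapsto\pi_i^j\lambda_i.$$
Within this system (3.1) and (3.2) are preserved, and the gaps are multiplied by $\rho_j$.

Let $a$ belong to system $j$ and $\bar a$ to system $l\ne j$. Put $\tau=\max\{\tau_j,\tau_l\}$. Then $3\tau/4\le|q_i^l-q_i^j|\lesssim\tau$. Both $\langle u_i^a,x^{\bar a}-x^a\rangle$ and $y_i^{\bar a}-y_i^a$ equal $q_i^l-q_i^j+O(c_1\tau^2)$. For small $c_1$, (3.1) follows. Also, the left side of (3.2) is
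$$-k(\tau_l-\tau_j)^2+O(c_1\tau^2)\le-\tau_j^2/2\le-\rho_j.$$
After scaling by a constant, the union is therefore a test system, whatever the $L_j$ are.

Apply Lemma 3.1. Let $\varepsilon_j$ be the gap of the $j$-th part divided by $C$. If $L_j$ is large enough, then
$$\frac{\log N(D,F;\varepsilon_j)}{\log(1/\varepsilon_j)}\ge\alpha\,\frac{\log(j+1)}{\log((j+1)/\theta)}-\frac1j .$$
Let $j\to\infty$. $\square$

## 4. THE RATE OF THE LIMIT PASSAGE

For fixed $n,p$, let $N_\gamma(\varepsilon)$ be the supremum of $N(D,F;\varepsilon)$ over all $\gamma$-regular programs. Theorems 2.1 and 3.1 together give the main result.

**Theorem 4.1.** (Exact exponent.) Let $n,p\ge2$ and $0<\gamma<1$, and let $\alpha(n,p)$ be defined by (1.4). Then
$$\lim_{\varepsilon\to0}\frac{\log N_\gamma(\varepsilon)}{\log(1/\varepsilon)}=\alpha(n,p).$$
There is also a single $\gamma$-regular program for which the corresponding upper limit equals $\alpha(n,p)$.

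Following [1], describe $D$ by a sequence of affine inequalities $g_1\le0$, $g_2\le0,\dots$ Let $S$ be the weak supremum over $D$, and let $S_N$ be the weak supremum under the first $N$ inequalities. The latter is defined once these inequalities confine $x$ to $D_1$. The sets $S_N$ are the values of the subproblems whose $T_1$-duals make up the dual problem (5.20) of [1]. Let $\varrho$ denote the Hausdorff distance.

**Corollary.** Every $\gamma$-regular program has a description for which
$$\varrho(S_N,S)=O\bigl(N^{-1/\alpha}(\log N)^{3p/\alpha}\bigr).$$
There is a $\gamma$-regular program for which no description keeps $N^{r}\varrho(S_N,S)$ bounded for any $r>1/\alpha$.

*Proof.* List successively the half-spaces given by Theorem 2.1 for $\varepsilon=2^{-j}$, $j\ge2$. Interlace them with any countable description of $D$. Accuracy $2^{-j}$ is reached after $O(2^{j\alpha}j^{3p})$ terms, which gives the first assertion. A bound of order $N^{-r}$ would bound $N(D,F;\varepsilon)$ by a multiple of $\varepsilon^{-1/r}$. For $r>1/\alpha$ this contradicts Theorem 3.1(b). $\square$

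In the two outer ranges, neither regularity nor the loss $\varepsilon^{o(1)}$ is needed.

**Theorem 4.2.** Let $n\le p$ or $n\ge3p-2$. As $\varepsilon\to0$, the supremum of $N(D,F;\varepsilon)$ over all programs, regular or not, is $\asymp\varepsilon^{-\alpha}$.

*Proof.* The upper estimate is Lemma 1.1. For the lower estimate it suffices to give test systems for $n=p$ and $n=3p-2$, and to apply Lemma 3.1.

For $n=p$, let $t\in\{0,1/L,\dots,1\}^k$. Put $x=y=(t,-\sum(t_i+t_i^2))$ and $u_i=e_i$. Take $\lambda_i=1+2t_i$ for $i\le k$, and $\lambda_p=1$. The left side of (3.2) is $-|\bar t-t|^2$. We obtain more than $L^k$ indices with gap $\asymp L^{-2}$.

For $n=3p-2$, let $L$ be a power of 4. Order the $L$ congruent subsquares of the unit square along the Hilbert curve. Their centres $H(t)$, $t\in\{1/L,\dots,1\}$, satisfy
$$1/L\le|H(\bar t)-H(t)|^2\le C|\bar t-t|\qquad(\bar t\ne t).$$
For $t\in\{1/L,\dots,1\}^k$ put
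$$y=\Bigl(t,-\sum t_i\Bigr),\qquad\eta=(H(t_1),\dots,H(t_k)),$$
$$s_i=t_i-c|H(t_i)|^2\quad(i\le k),\qquad s_p=y_p.$$
Let $w_i$ equal $2cH(t_i)$ in the $i$-th plane and zero elsewhere. Let $w_p=0$ and all $\lambda_i=1$. Then
$$\langle u_i,\bar x-x\rangle=\bar t_i-t_i-c|H(\bar t_i)-H(t_i)|^2\qquad(i\le k).$$
For a small constant $c$, this gives a test system with $L^k$ indices and gap $\asymp1/L$. $\square$

**Example 1.** The first values of $\alpha(n,p)$ are as follows.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | $\ge10$ |
|---|---|---|---|---|---|---|---|---|---|
| $p=2$ | 1/2 | 5/6 | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| $p=3$ | 1/2 | 1 | 11/8 | 7/4 | 35/18 | 2 | 2 | 2 | 2 |
| $p=4$ | 1/2 | 1 | 3/2 | 15/8 | 9/4 | 83/32 | 23/8 | 161/54 | 3 |

If $p\le n<3p-2$ and $n-p$ is even, write $p-1=qd+r$ with $0\le r<d$. Then (1.5) gives
$$\alpha=p-1-2^{-q}(d-r/2).$$
For $n=3p-3$ it gives $\alpha=p-1-\frac12\,3^{1-p}$. Thus, for regular programs, the exponent $p-1$ is first reached at exactly $3p-2$ variables.

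**Example 2.** Let $D=B$, let the program be $\gamma$-regular, and let $p<n<3p-2$. In Section 2 the body $\Omega$ is then a ball, of radius $\rho$ say, and we may take $b(x)=-\log(\rho^2-|x|^2)$. At every centre the semiaxes are of orders $\varepsilon,\sqrt\varepsilon,\dots,\sqrt\varepsilon$. Lemmas 2.2, 2.4 and 2.5 with $t=1/2$ give
$$N(B,F;\varepsilon)\lesssim\varepsilon^{-(n+p-2)/4}\log^{2p}(1/\varepsilon).$$
By (1.5), $E_k^*<d/2$, so $(n+p-2)/4=k-d/2<\alpha$. The ball, which is a worst case in Dudley's theorem, is therefore not a worst case here. For $n=3$ and $p=2$ its exponent is at most $3/4$, while other feasible sets require $5/6$.

**Remark.** Regularity is essential to our proof of Theorem 2.1 in the range $p<n<3p-2$. For arbitrary Lipschitz quasiconcave criteria in this range, we have shown only that the worst-case exponent lies between $\alpha(n,p)$ and $\min\{(n-1)/2,\ p-1\}$. Its value is not determined here.
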